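# Exponential Lower Bounds for Transformations of Conditional Preference Statements, Lexicographic Preference Trees and Generalized Additive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge compilation map of Fargier, Mengel and Mengin leaves eleven entries of its table of transformations open. We settle all of them negatively, without complexity assumptions. Conditioning one attribute, eliminating one attribute, or conjoining two formulas can turn linear-size acyclic CP-nets into an order on $n$ binary attributes that needs $3^{(1-\varepsilon)n}$ conditional preference statements. The base 3 is optimal. Conjunction stays hard when the alternatives may be re-encoded arbitrarily. With polynomially many statements, it can require $(2-\varepsilon)n$ binary attributes for two CP-nets, and $(3/2-\varepsilon)n$ for a CP-net and a lexicographic order. Both constants are optimal. The second bound answers negatively a question of Georgiadis, Nikolopoulos and Palios on join-reachability graphs. We also prove exponential lower bounds for lexicographic preference trees and for generalized additive utilities.

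## 1 Introduction

A system that reasons about preferences over a combinatorial domain must often modify its model: a user fixes an attribute, hides another, or asks for the comparisons on which two people agree. Knowledge compilation maps [DM02] record which languages support such transformations efficiently. Fargier, Mengel and Mengin [FMM23] drew a map for conditional preference (CP) statements [Wil11], CP-nets [BBD+04], lexicographic preference trees (LP-trees) and generalized additive utilities (GAIs). It covers conditioning, conjunction, and the projections of [BLM06].

Most negative entries for transformations in that map say that the result can fall outside a restricted language. This argument cannot apply to the full language CP, which expresses every preorder. The five entries for conditioning, conjunction and projection in CP are left blank, as are four entries for LP-trees and two for polytree CP-nets. The exponential size bounds of [FMM23] concern sublanguages of CP, such as statements without free attributes. For GAIs, optimistic projection is shown to be intractable unless $\mathsf P=\mathsf{NP}$, which leaves open that its result is always small. The conjunction of CP-nets is also known as their Pareto aggregation. It is studied in [RVW04, LM19] for the complexity of its queries.

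Conjunction has a counterpart in graph theory. A *join-reachability graph* of two digraphs on the same vertices is a digraph, possibly with extra vertices, in which one original vertex reaches another exactly when it does so in both. Georgiadis, Nikolopoulos and Palios [GNP10] give near-linear constructions for trees and planar digraphs with $N$ vertices. They prove a lower bound of $\Omega(N\log N)$, the best we know of for sparse inputs. They ask whether size $O(M\,\mathrm{polylog}\,N)$ is attainable for a digraph with $M$ arcs and a directed path.

This paper shows that none of the eleven blank entries can be filled with a polynomial-time algorithm, and makes the result on GAIs unconditional. Our main results concern conjunction, for which we determine asymptotically how many auxiliary attributes are needed to keep the number of statements polynomial. They raise the lower bound for join-reachability of a sparse digraph and a path to $N^{3/2-\varepsilon}$, with an optimal exponent.

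Several of our tools are borrowed. We use the bound of Nechiporuk, Mehlhorn and Pippenger on rectifier networks (see [Pip80, JS13]), which has also served to separate a matrix from its complement [JS13, Ser14]. We place small constraints on an expander, in the spirit of expander codes [SS96]. We use memory that must be restored afterwards, as in catalytic computation [BCK+14]. The bound for GAIs uses a restriction argument of the kind known for parity [BBGL08].

Sections 2 and 3 fix the notation and the languages. Section 4 introduces our size measures and a way to program CP-nets. Section 5 presents the results on transformations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Combinatorial Domains

Let $\mathcal X$ be a finite set of attributes with finite domains. For $U\subseteq\mathcal X$, the set of instantiations of $U$ is $\underline U$. The elements of $\underline{\mathcal X}$ are the *alternatives*, and $o[U]$ is the restriction of $o$ to $U$. Binary attributes have domain $\{0,1\}$.

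### 2.2 Preference Relations

A preference relation is a preorder $\succeq$ on $\underline{\mathcal X}$. The *conjunction* of two preorders is their intersection. Given a partition of $\mathcal X$ into $U$ and $V$, we consider four relations on $\underline V$. They rank $v$ at least as high as $v'$ under the following conditions.

- **Conditioning** on $u\in\underline U$: $uv\succeq uv'$.
- **Lower projection:** $uv\succeq uv'$ for all $u$.
- **Weak optimistic projection:** for all $u'$ there is $u$ with $uv\succeq u'v'$.
- **Strong optimistic projection:** there is $u$ with $uv\succeq u'v'$ for all $u'$.

The projections *eliminate* $U$. The strong one need not be reflexive, so we take its reflexive closure. If every $v$ has a *best completion* $\hat v$, which dominates all its other completions, then both optimistic projections are given by $\hat v\succeq\hat v'$.

## 3 Languages

We follow the definitions of [FMM23].

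### 3.1 Conditional Preference Statements

A statement has the form $\alpha\mid V:w\ge w'$. Here $\alpha$ is a propositional formula, $w,w'\in\underline W$ differ on every attribute of $W$, and the sets $\mathrm{Var}(\alpha)$, $V$, $W$ are pairwise disjoint. The statement *sanctions* $(o,o')$ if $o\models\alpha$, $o[W]=w$, $o'[W]=w'$, and $o,o'$ agree outside $V\cup W$. We omit $V$ when it is empty.

A formula $\varphi$ of CP is a set of statements, and $\succeq_\varphi$ is the reflexive and transitive closure of the sanctioned pairs. We write $\|\varphi\|$ for the number of statements. Lower bounds on $\|\varphi\|$ hold however large the conditions $\alpha$ are.

### 3.2 CP-nets

A CP-net over binary attributes gives each attribute a set of parents, and a table with its preferred value for each instantiation of the parents. Each row is a statement. The sanctioned pairs are the *worsening flips*, which move one attribute away from its preferred value. Acyclic CP-nets define antisymmetric relations [BBD+04].

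A *$\kappa$-net* is an acyclic CP-net over binary attributes with at most $\kappa$ parents per attribute. For fixed $\kappa$, its size is linear in the number of attributes.

### 3.3 Lexicographic Preference Trees

Each node of an LP-tree is labelled with a nonempty set of attributes, and no attribute occurs twice on a branch. An internal node either has a single child, or *branches*, with one child per instantiation of its label. Each node carries rules that select a partial order on the instantiations of its label, according to the values at its non-branching ancestors. These orders are given as lists of pairs. Two alternatives are compared at the first node of their branch on whose label they differ. They are incomparable if there is no such node.

A *lexicographic order* is given by a path with one node for each attribute and unconditional linear orders.

### 3.4 GAI Decompositions

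A GAI is a sum of tables, each over a subset of the attributes, with values in $\mathbb R\cup\{-\infty\}$. It ranks alternatives by this sum. Only nonzero entries are stored. In $\mathrm{GAI}_k$, each table has at most $k$ attributes.

## 4 Succinctness

### 4.1 Statements and Encodings

The following consequence of [FMM23, Property 1] limits what any lower bound on statements can achieve.

**Proposition 1.** *Every preorder on $n$ binary attributes is represented by a CP formula with fewer than $3^n$ statements.*

One may hope to avoid a blow-up by adding auxiliary attributes. We allow this in a very general form.

**Definition 1.** An *encoding* of a preorder $\succeq$ on $\underline{\mathcal X}$ is a CP formula $\chi$ over any set of attributes $\mathcal Y$, with a map $e:\underline{\mathcal X}\to\underline{\mathcal Y}$, such that $o\succeq o'$ if and only if $e(o)\succeq_\chi e(o')$. Its *volume* is $\|\chi\|\cdot|\underline{\mathcal Y}|$.

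The map $e$ need not be easy to compute. A lower bound of $2^{cn}$ on the volume means that an encoding with $n'$ binary attributes has at least $2^{cn-n'}$ statements.

**Definition 2.** A *network* for $\succeq$ is a digraph, with a map $e$ from alternatives to vertices, such that $o\succeq o'$ if and only if $e(o)$ reaches $e(o')$.

**Proposition 2.** *A preorder with an encoding of volume $v$ has a network with at most $2v$ arcs.*

### 4.2 Programming CP-nets

Let $b$ be even, and let $\Sigma\subseteq\{0,1\}^b$ be the set of *balanced* words, those with exactly $b/2$ ones. A *program* works on registers that hold words of $\Sigma$. It is a sequence of instructions of two kinds:

- a *rewrite* gives one register an arbitrary value;
- a *test* requires that some registers satisfy a given predicate.

A *run* is an execution that passes all tests. The *version* of a register at an instruction is the number of its earlier rewrites.

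With a program $\Pi$ we associate an acyclic CP-net $\mathcal N(\Pi)$ that has three layers of binary attributes.

1. A register that is rewritten $\rho$ times has $2\rho$ *flags*. They have no parents and prefer 1. The *phase* of the register is the number of its flags equal to 0.
2. Each register has $b$ *data attributes*, whose parents are its flags. They prefer 1 in even phases and 0 in odd phases.
3. Each test has a *test attribute*, whose parents are the flags and data attributes of its registers. The test is *enabled* if each of these registers holds a balanced word, the phase of each is twice its version at the test, and the predicate holds. The attribute prefers 1 if the test is enabled, and 0 otherwise.

For register contents $x$, let $\mathrm{in}(x)$ be the alternative with data $x$ and all other attributes 1. Let $\mathrm{out}(x)$ have data $x$ and all other attributes 0.

**Proposition 3.** *In $\mathcal N(\Pi)$, we have $\mathrm{in}(x)\succeq\mathrm{out}(y)$ if and only if $\Pi$ has a run from $x$ to $y$.*

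A CP-net cannot freeze an attribute, since its table always allows one of the two flips. Balanced words get around this: in an even phase a register can only lose ones, and the tests detect any loss.

## 5 Transformations

Table 1 collects the results. Each of its entries excludes a polynomial-time algorithm.

| | CP | polytree CP-nets | LP-trees | GAI | $\mathrm{GAI}_k$, $k\ge2$ |
|---|---|---|---|---|---|
| Conditioning | $3^{(1-\varepsilon)n}$ | · | · | · | · |
| Conjunction | $3^{(1-\varepsilon)n}$ | · | $2^n-1$ | · | · |
| Lower projection | $3^{(1-\varepsilon)n}$ | · | $2^n-1$ | · | · |
| Weak opt. projection | $3^{(1-\varepsilon)n}$ | outside | $2^{n/2}-1$ | $\frac1{3dn}\left(\frac{d+1}2\right)^n$ | outside |
| Strong opt. projection | $3^{(1-\varepsilon)n}$ | outside | $2^{n/2}-1$ | $\frac1{3dn}\left(\frac{d+1}2\right)^n$ | outside |

*Table 1: Worst-case lower bounds on the size of the result, for polynomial-size inputs and infinitely many $n$. The result has $n$ attributes, which are binary except for GAIs, where they have $d$ values. "Outside" means that the result may leave the language. Dots mark entries settled in [FMM23].*

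### 5.1 Conditioning

Fixing a single attribute of a CP-net can produce an order that needs almost as many statements as any order does.

**Proposition 4.** *For every $\varepsilon>0$ there is $\kappa$ such that, for infinitely many $n$, there is a $\kappa$-net on $n+1$ attributes whose conditioning on one attribute needs at least $3^{(1-\varepsilon)n}$ statements in CP.*

The net lets every register take a new balanced value, but only while an attribute $Z$ equals 0. Conditioning on $Z=1$ hides the intermediate alternatives, so the changes must be stated directly.

One auxiliary attribute removes this blow-up, since the original net is an encoding of the result. Conjunction behaves differently.

### 5.2 Conjunction

**Proposition 5.** *For every $\varepsilon>0$ there is $\kappa$ such that, for infinitely many $n$, there are two $\kappa$-nets on $n$ attributes, with the same graph, whose conjunction needs at least $3^{(1-\varepsilon)n}$ statements in CP.*

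**Proposition 6.** *For every $\varepsilon>0$ there is $\kappa$ such that, for infinitely many $n$, there are two $\kappa$-nets on $n$ attributes, with the same graph, for which every network for the conjunction has at least $2^{(2-\varepsilon)n}$ arcs, and every encoding of it has volume at least $2^{(2-\varepsilon)n}$.*

**Example 1.** Suppose a program replaces $x_1,\dots,x_m$ by $y_1,\dots,y_m$ from left to right. It can test $x_i$ against $y_j$ for $i>j$, because these values are present at the same time. A program that works from right to left can do so for $i<j$. The conjunction enforces both sets of tests. Both propositions use this construction, with the tested pairs forming an expander.

The conjunction of two lexicographic orders has a network with $O(n2^n)$ arcs [GNP10]. Making just one of the two orders lexicographic is not enough for such a bound.

**Proposition 7.** *For every $\varepsilon>0$ there is $\kappa$ such that, for infinitely many $n$, there are a $\kappa$-net and a lexicographic order on $n$ attributes for which every network for the conjunction has at least $2^{(3/2-\varepsilon)n}$ arcs, and every encoding of it has volume at least $2^{(3/2-\varepsilon)n}$.*

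Here the program stores $x$ by adding it to registers that already hold some value $c$. It can read $x$ back while it restores $c$, but it does not check that $c$ has been restored. The lexicographic order forces a network to treat each $c$ separately.

The exponents 2 and $3/2$ cannot be increased.

**Proposition 8.** *Let $\varphi,\psi$ be CP formulas and $\lambda$ a lexicographic order, all on the same $n$ binary attributes.*

1. *The conjunction of $\varphi$ and $\psi$ has an encoding with $\|\varphi\|+\|\psi\|$ statements and $2n$ binary attributes.*
2. *The conjunction of $\varphi$ and $\lambda$ has an encoding with $\|\varphi\|+7$ statements and $n+\lceil n/2\rceil+3$ binary attributes. One of its conditions may have exponential size.*

Applied to the digraphs of worsening flips, these results answer the question of [GNP10, Section 5].

**Proposition 9.** *For every $\varepsilon>0$ and infinitely many $N$, the following exist on $N$ vertices:*

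1. *an acyclic digraph with $\frac12N\log_2N$ arcs and a directed path, all of whose join-reachability graphs have at least $N^{3/2-\varepsilon}$ arcs;*
2. *two acyclic digraphs with $\frac12N\log_2N$ arcs each, all of whose join-reachability graphs have at least $N^{2-\varepsilon}$ arcs.*

*Conversely, a digraph with $M$ arcs and a directed path always have a join-reachability graph of size $O((N+M)\sqrt N)$.*

For LP-trees a simple example suffices. Let $\lambda^\rightarrow$ be the lexicographic order on binary attributes $Y_1,\dots,Y_n$, in this order of importance, with 1 always preferred. Let $\lambda^\leftarrow$ be the same with the importance reversed.

**Proposition 10.** *Every LP-tree for the conjunction of $\lambda^\rightarrow$ and $\lambda^\leftarrow$ has size at least $2^n-1$.*

### 5.3 Variable Elimination

All results of this section eliminate a single binary attribute.

**Proposition 11.** *For every $\varepsilon>0$ there is $\kappa$ such that each of the following exists on $n+1$ binary attributes, for infinitely many $n$. In both cases the bound holds for the lower, weak optimistic and strong optimistic projections.*

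1. *A $\kappa$-net whose projection onto $n$ of the attributes needs at least $3^{(1-\varepsilon)n}$ statements in CP.*
2. *A CP formula of size $O_\varepsilon(n)$ whose projection onto $n$ of the attributes has no encoding of volume less than $2^{(2-\varepsilon)n}$.*

**Proposition 12.** *Polytree CP-nets are closed under neither optimistic projection.*

**Proposition 13.** *There are LP-trees of size $O(n^2)$, with one binary attribute per node and representing linear orders, such that:*

1. *for one of them, a lower projection onto $n$ attributes has no LP-tree of size less than $2^n-1$;*
2. *for another, both optimistic projections onto a set of $2n$ attributes have no LP-tree of size less than $2^n-1$.*

For a GAI $g$, the optimistic projections are represented by $\max_z g(x,z)$. It is well known that tabulating this maximum can be expensive. A projection, however, may be represented by *any* utility that induces the same order. The next result shows that this freedom does not remove the blow-up, even for a star-shaped GAI without ties.

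**Proposition 14.** *Let $n,d\ge2$, let $X_1,\dots,X_n$ have $d$ values each, and let $Z$ be binary. There is a GAI with one table on each pair $\{Z,X_i\}$, with integer entries of $O(n\log d)$ bits, that represents a linear order and has the following property. Every GAI for its optimistic projection onto $\{X_1,\dots,X_n\}$ has at least*
$$\frac1{3dn}\left(\frac{d+1}2\right)^n$$
*nonzero entries. There is also a GAI of this form whose optimistic projection cannot be represented in $\mathrm{GAI}_{n-1}$.*

A single table with $d^n$ entries always suffices. For each $\varepsilon>0$, the lower bound exceeds $(d^n)^{1-\varepsilon}$ when $d$ is a large enough constant and $n$ is large.

## 6 Conclusion

All eleven open entries in the table of transformations of [FMM23] are negative. For CP, the blow-up almost reaches the largest possible number of statements. Auxiliary attributes reveal a difference between the transformations. Conditioning an attribute is handled by keeping that attribute. For conjunction, storing the two formulas on disjoint copies of the attributes is asymptotically optimal in the worst case.

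Some questions remain. Our nets have a number of parents that grows as $\varepsilon$ decreases, and we do not know the best exponents for two parents or for polytrees. We do not know whether the second encoding of Proposition 8 can always have conditions of polynomial size. For GAIs on binary attributes, there is a gap between the bases $3/2$ and $2$.

## A Proofs for Section 4 (Succinctness)

**Proof of Proposition 1.** Take a nonempty $W\subseteq\mathcal X$ and $w\in\underline W$, and let $\bar w$ be its complement. Use the statement $\alpha:w\ge\bar w$, where $\alpha$ describes the instantiations $u$ of $\mathcal X\setminus W$ with $uw\succeq u\bar w$. These $3^n-1$ statements sanction exactly the related pairs of distinct alternatives. ∎

**Proof of Proposition 2.** Start with the vertex set $\underline{\mathcal Y}$. Consider a statement $\alpha\mid V:w\ge w'$ and an instantiation $u$ of $\mathcal Y\setminus(V\cup W)$ that satisfies $\alpha$. Add a new vertex, with arcs from all extensions of $uw$ and arcs to all extensions of $uw'$. The two-arc paths through new vertices give exactly the sanctioned pairs. Each statement contributes at most $2|\underline{\mathcal Y}|$ arcs. ∎

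**Proof of Proposition 3.** A run is simulated instruction by instruction. For a rewrite, flip one flag of the register to 0, raise all its data attributes to 1, flip a second flag, and lower data attributes to obtain the new word. For a test, flip its attribute to 0, which is allowed because the test is enabled.

Conversely, take any worsening sequence in which all flags and test attributes start at 1 and end at 0. It has three properties.

- **(P1)** Phases never decrease.
- **(P2)** Within an even phase, the data attributes of a register only change from 1 to 0.
- **(P3)** A test attribute changes from 1 to 0 only when its test is enabled. Hence every test is enabled at some moment.

By (P1) and (P2), a register holds at most one balanced word during its phase $2v$. Use this word as the value of version $v$, and an arbitrary word if there is none. If the sequence goes from $\mathrm{in}(x)$ to $\mathrm{out}(y)$, the first versions are $x$ and the last are $y$. By (P3), these values pass all tests. ∎

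## B Proofs for Section 5 (Transformations)

### B.1 Two Counting Arguments

A digraph *realizes* $M\subseteq A\times B$ if the elements of $A$ and of $B$ are assigned vertices so that the vertex of $a$ reaches that of $b$ exactly when $(a,b)\in M$. The first lemma is the classical bound on rectifier networks [Pip80, JS13]. We prove the form that we need.

**Lemma 1.** *Let $K\ge1$, and suppose that $S\times T\subseteq M$ implies $\min(|S|,|T|)\le K$. Then every digraph that realizes $M$ has at least $|M|/K^2-|A|-|B|$ arcs.*

*Proof.* Attach a new source to the vertex of each $a\in A$, and a new sink to the vertex of each $b\in B$. This adds $|A|+|B|$ arcs. Let $S(v)\subseteq A$ correspond to the sources that reach $v$, and $T(v)\subseteq B$ to the sinks that $v$ reaches. Then $S(v)\times T(v)\subseteq M$.

For $(a,b)\in M$, take a path $v_0,\dots,v_r$ from the source of $a$ to the sink of $b$. We have $|S(v_0)|=|T(v_r)|=1$. Let $i<r$ be the largest index with $|S(v_i)|\le K$. Then $|T(v_{i+1})|\le K$. Charge $(a,b)$ to the arc $(v_i,v_{i+1})$. This arc is charged only by pairs of $S(v_i)\times T(v_{i+1})$, so at most $K^2$ times. ∎

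Fix a preorder and a set $D$ of binary attributes. Below, $D$ is always the set of data attributes. The *difference* of $(o,o')$ is $o[D]-o'[D]\in\{-1,0,1\}^D$. A pair with $o\succeq o'$ and $o\ne o'$ is *rigid* if:

- **(R1)** no third alternative $o''$ satisfies $o\succeq o''\succeq o'$;
- **(R2)** dominance is lost if one attribute of $D$ is changed from 1 to 0 in $o$, or from 0 to 1 in $o'$.

**Lemma 2.** *A CP formula that represents the preorder has at least as many statements as there are distinct differences of rigid pairs.*

*Proof.* By (R1), each rigid pair $(o,o')$ is sanctioned by some statement $\alpha\mid V:w\ge w'$. We show that this statement determines the difference at each $X\in D$. This is clear if $X\in W$, and the difference is 0 if $X\notin V\cup W$. If $X\in V$, changing $X$ in either alternative gives another sanctioned pair. So (R2) forces $o[X]=0$ and $o'[X]=1$. ∎

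### B.2 A Hard Relation

Fix an integer $k\ge20$, which will be large in terms of $\varepsilon$. For any $m\ge2k$, put
$$b=2k^3,\qquad \ell=bm,\qquad t=2b+1,\qquad q=|\Sigma|\ge\frac{2^b}{b+1}.$$
Since $t\le2^{2k^2}$ and $\ell/k=2k^2m$, we have
$$(b+1)^m\le t^m\le2^{\ell/k},\qquad 2^{\ell-\ell/k}\le q^m\le2^\ell. \tag{1}$$

Every vector of $\{-1,0,1\}^b$ with sum zero has an even number of zeros, so it is the difference of two balanced words. Let $a_j$ count the vectors of $\{-1,0,1\}^{b/2}$ with sum $j$. The number of vectors of length $b$ with sum zero is $\sum_ja_j^2\ge3^b/(b+1)$, by the Cauchy–Schwarz inequality. Hence
$$\text{the pairs of }\Sigma^m\times\Sigma^m\text{ have at least }3^\ell2^{-\ell/k}\text{ distinct differences.} \tag{2}$$

We fix two objects by the probabilistic method.

The first is a function $F:\Sigma\times\Sigma\to\{0,1\}$ that is not constant on any product of two sets of size $t$. A random function fails with probability at most $q^{2t}2^{1-t^2}\le2^{1-t}<1$.

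The second is a connected graph $H$ on $\{1,\dots,m\}$ with at most $4k^2m$ edges, such that any two sets $I,J$ of size at least $m/k$, disjoint or not, contain adjacent vertices $i\in I$ and $j\in J$. To obtain it, draw $3k^2m$ ordered pairs independently and uniformly. A draw lies in $I\times J$ and is not a loop with probability at least $|I|(|J|-1)/m^2\ge1/(2k^2)$. So some pair $I,J$ is missed with probability at most $4^me^{-3m/2}<1$. Discard the loops and add a spanning path.

Let $E$ be the set of *ordered* adjacent pairs of $H$. It is symmetric, and $|E|\le4\ell/k$. For $\sigma:E\to\{0,1\}$, define
$$M_\sigma=\{(x,y)\in\Sigma^m\times\Sigma^m : F(x_i,y_j)=\sigma(i,j)\text{ for all }(i,j)\in E\}.$$

**Lemma 3.**

1. *For some $\sigma$, the pairs of $M_\sigma$ have at least $3^\ell2^{-5\ell/k}$ distinct differences.*
2. *For some $\sigma$, every digraph that realizes $M_\sigma$ has at least $2^{(2-11/k)\ell}$ arcs.*

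*Proof.* The sets $M_\sigma$ partition $\Sigma^m\times\Sigma^m$ into at most $2^{4\ell/k}$ parts. With (2), this proves the first claim. With (1), it gives a $\sigma$ such that $|M_\sigma|\ge2^{(2-6/k)\ell}$.

Let $S\times T\subseteq M_\sigma$. Let $I$ be the set of indices $i$ at which the elements of $S$ take at least $t$ values. Define $J$ in the same way from $T$. By the choice of $F$, no pair of $E$ lies in $I\times J$. So $I$ or $J$ has fewer than $m/k$ elements, and
$$\min(|S|,|T|)\le t^m2^{bm/k}\le2^{2\ell/k}.$$
Lemma 1 gives at least $2^{(2-10/k)\ell}-2^{\ell+1}\ge2^{(2-11/k)\ell}$ arcs. ∎

In all programs below, a test involves at most three registers, and a register is rewritten at most twice. All the nets of Sections B.3 and B.4 are $\kappa$-nets for $\kappa=3b+14$, which depends only on $k$. Letting $m$ grow gives infinitely many $n$.

### B.3 Conditioning

**Proof of Proposition 4 and of Proposition 11(1).** Let $\Pi$ have $m$ registers. It tests each register with the predicate that is always true, then rewrites each register, and then tests each one again in the same way. It has a run from every $x$ to every $y$.

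Add two attributes to $\mathcal N(\Pi)$. Attribute $A$ has no parent and prefers 1. Attribute $Z$ has parent $A$ and prefers the value of $A$. Make $A$ and $Z$ parents of all flags and test attributes. These keep their former preferences when $(A,Z)=(1,0)$, and prefer 0 otherwise. There are $n=\ell+4m+1\le(1+1/k)\ell$ attributes besides $Z$.

Let $\succeq'$ be the conditioning on $Z=1$, or any of the three projections that eliminate $Z$. For conditioning and lower projection, let $\hat v$ extend $v$ by $Z=1$. For the optimistic projections, let $\hat v$ extend $v$ by $Z=v[A]$, which is its best completion. In every case, $v\succeq'v'$ implies $\hat v\succeq\hat v'$, and no $\hat v$ has $(A,Z)=(1,0)$.

Let $s_x$ be $\mathrm{in}(x)$ with $A=1$, and let $f_y$ be $\mathrm{out}(y)$ with $A=0$. Writing $A$ and $Z$ first, Proposition 3 gives
$$(1,1,\mathrm{in}(x))\succeq(1,0,\mathrm{in}(x))\succeq(1,0,\mathrm{out}(y))\succeq(0,0,\mathrm{out}(y))\succeq(0,1,\mathrm{out}(y)).$$
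So $s_x\succeq'f_y$ in all four cases. We show that this pair is rigid.

Consider a worsening sequence that starts with $A$, $Z$, the flags and the test attributes at 1, and ends with $A$, the flags and the test attributes at 0. It has three consecutive stages: $(A,Z)=(1,1)$, then $(A,Z)=(1,0)$, then $A=0$. Flags and test attributes can drop to 0 only in the second stage. They are therefore all 1 throughout the first stage and all 0 throughout the third. Thus (P1)–(P3) hold. Moreover, during the second stage, each register holds a balanced word at some moment of phase 0 and at some moment of phase 2.

By (P2), no register can then start with fewer than $b/2$ ones or end with more. This proves (R2).

If $s_x\succeq'v\succeq'f_y$, there is such a sequence from $\hat s_x$ to $\hat f_y$ through $\hat v$, and $\hat v$ lies in the first or third stage. By (P2) and the balanced words just found, the data equal $x$ throughout the first stage and $y$ throughout the third. So $v$ is $s_x$ or $f_y$, which proves (R1).

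By Lemma 2 and (2), at least $3^\ell2^{-\ell/k}$ statements are needed. This is at least $3^{(1-\varepsilon)n}$ for large $k$. ∎

### B.4 Conjunction

Given $\sigma$, define two programs on registers $R_1,\dots,R_m$.

- $\Pi^\uparrow$: for $j=1,\dots,m$, rewrite $R_j$, then test $F(R_i,R_j)=\sigma(i,j)$ for each neighbour $i>j$ of $j$ in $H$.
- $\Pi^\downarrow$: for $j=m,\dots,1$, rewrite $R_j$, then test $F(R_i,R_j)=\sigma(i,j)$ for each neighbour $i<j$ of $j$ in $H$.

Each has one test per edge of $H$. So $\varphi=\mathcal N(\Pi^\uparrow)$ and $\psi=\mathcal N(\Pi^\downarrow)$ can be built on the same attributes with the same graph. They have $n=\ell+2m+|E|/2\le(1+3/k)\ell$ attributes. By Proposition 3,
$$\mathrm{in}(x)\succeq_\varphi\mathrm{out}(y)\ \text{ and }\ \mathrm{in}(x)\succeq_\psi\mathrm{out}(y)\quad\Longleftrightarrow\quad(x,y)\in M_\sigma. \tag{3}$$

**Proof of Proposition 5.** Take $\sigma$ from Lemma 3(1), and let $(x,y)\in M_\sigma$. We show that $(\mathrm{in}(x),\mathrm{out}(y))$ is rigid in the conjunction.

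Each register is tested in version 0 by one of the programs, and in version 1 by one of them. By (P2) and (P3), dominance in both nets is impossible if a register starts with fewer than $b/2$ ones or ends with more. This proves (R2).

For (R1), let $o$ lie between $\mathrm{in}(x)$ and $\mathrm{out}(y)$ in the conjunction. In each net, fix a worsening sequence from $\mathrm{in}(x)$ to $\mathrm{out}(y)$ through $o$. Let $p_i$ be the phase of $R_i$ in $o$.

For each $(i,j)\in E$, one of the two sequences has a moment at which $R_i$ is in phase 0, $R_j$ is in phase 2, and both hold balanced words. If this moment is later than $o$, then $p_i=0$. Otherwise $p_j=2$. The same argument for $(j,i)$ shows that $p_j=0$ or $p_i=2$. Together these force $p_i=p_j\in\{0,2\}$. As $H$ is connected, the phases in $o$ are all 0 or all 2.

Suppose they are all 0. Then all these moments are later than $o$. So, in one of the sequences, $R_i$ is still balanced and in phase 0 after $o$, and by (P2) it holds $x_i$ in $o$. No test is enabled up to $o$, so all test attributes are still 1. Thus $o=\mathrm{in}(x)$.

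Suppose they are all 2. Then all these moments are earlier than $o$, and (P2) shows that each $R_j$ holds $y_j$ in $o$. No test is enabled from $o$ onwards, so all test attributes are already 0. Thus $o=\mathrm{out}(y)$.

Lemma 2 gives at least $3^\ell2^{-5\ell/k}$ statements, which is at least $3^{(1-\varepsilon)n}$ for large $k$. ∎

**Proof of Proposition 6.** Take $\sigma$ from Lemma 3(2). By (3), every network for the conjunction realizes $M_\sigma$, so it has at least $2^{(2-11/k)\ell}$ arcs. By Proposition 2, every encoding has volume at least half of this. Since $n\le(1+3/k)\ell$, both quantities exceed $2^{(2-\varepsilon)n}$ for large $k$. ∎

**Proof of Proposition 7.** Take $\sigma$ from Lemma 3(2). Identify $\Sigma$ with the group $\mathbb Z_q$ by any bijection. In this proof, $+$, $-$ and the register value $0$ refer to this group. The program $\Pi$ has registers $C_0,\dots,C_m$ and $R_1,\dots,R_m$.

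1. For $i=1,\dots,m$: rewrite $C_{i-1}$, then test $C_{i-1}=C_i+R_i$.
2. Rewrite $R_1,\dots,R_m$.
3. For $i=m,\dots,1$: rewrite $C_i$, then test $F(C_{i-1}-C_i,R_j)=\sigma(i,j)$ for each $j$ with $(i,j)\in E$.
4. Rewrite $C_0$.

Write the contents as $(c_0,c,x)$ with $c,x\in\Sigma^m$, and consider an execution from $(0,c,x)$ to $(0,c',y)$. Step 1 forces $C_{i-1}=c_i+x_i$. Register $C_{i-1}$ keeps this value during iteration $i$ of step 3, in which $C_i$ receives its final value $c'_i$. So a run exists if and only if $(x+c-c',y)\in M_\sigma$.

The net $\mathcal N(\Pi)$ has
$$n=(2m+1)b+2(3m+1)+m+|E|\le(2+5/k)\ell$$
attributes. Let $\lambda$ be a lexicographic order that prefers 1 everywhere. Its most important attributes are the data attributes of $C_1,\dots,C_m$, followed by one flag. Then $\mathrm{in}(0,c,x)\succeq_\lambda\mathrm{out}(0,c',y)$ exactly when $c\ge c'$ as binary strings. In the conjunction, therefore:

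- (a) $\mathrm{in}(0,c,x)\succeq\mathrm{out}(0,c',y)$ implies $c\ge c'$;
- (b) $\mathrm{in}(0,c,x)\succeq\mathrm{out}(0,c,y)$ if and only if $(x,y)\in M_\sigma$.

Take a network for the conjunction. For $c\in\Sigma^m$, let $G_c$ be the subgraph induced by the vertices that are reachable from some $e(\mathrm{in}(0,c,x))$ and reach some $e(\mathrm{out}(0,c,y))$. By (a), a vertex common to $G_c$ and $G_{c'}$ implies $c\ge c'\ge c$. So these subgraphs are disjoint. By (b), each of them realizes $M_\sigma$, once isolated vertices are added for the elements that occur in no pair. The network thus has at least
$$q^m\,2^{(2-11/k)\ell}\ge2^{(3-12/k)\ell}$$
arcs. Every encoding has volume at least half of this. Both quantities exceed $2^{(3/2-\varepsilon)n}$ for large $k$. ∎

**Proof of Proposition 8.** For (1), put $\varphi$ and $\psi$ on disjoint copies of the attributes, and let $e(o)=(o,o)$.

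For (2), let $L$ be the $\lceil n/2\rceil$ most important attributes of $\lambda$, and $R$ the others. Add a buffer $B$ of $|L|$ binary attributes, and let $B'$ consist of the first $|R|$ of them. Add a control attribute $T$ with values $t_0,\dots,t_5$. Let $e(o)$ extend $o$ by $B=0\cdots0$ and $T=t_0$.

Let the formula $\beta$ say that the value of $B$ is strictly better than that of $L$, in the order that $\lambda$ induces on $\underline L$. Let $\gamma$ say that $(L,R)$ dominates $(L,B')$ in the conjunction. Take the statements of $\varphi$, each with $T=t_2$ added to its condition, and the seven statements
$$\top\mid B:t_0\ge t_1,\qquad (B=L):t_1\ge t_2,\qquad\beta:t_2\ge t_5,$$
$$\gamma:t_1\ge t_3,\qquad\top\mid R:t_3\ge t_4,\qquad(R=B'):t_4\ge t_5,\qquad\top\mid B:t_5\ge t_0.$$

Consider a sequence of sanctioned pairs between two consecutive visits to $t_0$. Through $t_2$, it can lead from $o$ to $o'$ exactly when $o\succeq_\varphi o'$ and $o[L]$ is strictly better than $o'[L]$. Through $t_3$, it can do so exactly when $o[L]=o'[L]$ and $(o,o')$ is in the conjunction. In both cases it can end with any buffer. These two sets of pairs make up the conjunction, which is transitive, so we have an encoding.

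Finally, write $T$ with three binary attributes. Each statement that changes $T$ swaps the bits that differ and moves the other bits to its condition. The number of statements is unchanged. ∎

**Proof of Proposition 9.** The worsening flips of an acyclic CP-net on $n$ binary attributes form an acyclic digraph with $N=2^n$ vertices and $nN/2$ arcs. A lexicographic order is the reachability relation of a directed path. A join-reachability graph is a network for the conjunction. So the lower bounds follow from Propositions 7 and 6.

For the upper bound, cut the path into at most $\lceil\sqrt N\rceil$ intervals of at most $\lceil\sqrt N\rceil$ vertices. Inside each interval, add an arc for every pair of the joint relation. For each interval, also add a fresh copy of the digraph. Join each vertex of the interval to its copy there, and join the copy of each vertex of a later interval to its original.

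All pairs of the joint relation are now connected. Any path between original vertices splits into such pairs, so by transitivity no other pair is connected. The size is $O((N+M)\sqrt N)$. ∎

**Proof of Proposition 10.** Let $e_i$ be the alternative whose only 1 is at $Y_i$, and let $\mathbf 0$ have no 1. In the conjunction, every alternative dominates $\mathbf 0$, and $e_i,e_j$ are incomparable for $i\ne j$.

Suppose the root contains $Y_i$ but not $Y_j$. Then it compares the pairs $(e_i,\mathbf 0)$ and $(e_i,e_j)$ in the same way, a contradiction. So the root contains all attributes, and its order lists at least $2^n-1$ pairs. ∎

### B.5 Variable Elimination

**Proof of Proposition 11.** Part (1) was proved in Section B.3. For (2), take the nets $\varphi,\psi$ of Proposition 6. They differ only in the tables of the test attributes. Build a formula with one more attribute $Z$ from:

- their common statements on flags and data attributes;
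- the statements of $\varphi$ on test attributes, with $Z=1$ added to the conditions;
- the statements of $\psi$ on test attributes, with $Z=0$ added to the conditions;
- one statement that lets $Z$ go from 1 to 0 when all flags are 1.

Its size is linear in $n$. The attribute $Z$ never returns to 1. While all flags are 1, no test is enabled, so $\varphi$ and $\psi$ allow the same flips. It follows that $(z,\mathrm{in}(x))\succeq(z',\mathrm{out}(y))$ holds exactly when either

- $z=z'=1$ and $\mathrm{in}(x)\succeq_\varphi\mathrm{out}(y)$, or
- $z'=0$ and $\mathrm{in}(x)\succeq_\psi\mathrm{out}(y)$.

By (3), each of the three projections that eliminate $Z$ relates $\mathrm{in}(x)$ to $\mathrm{out}(y)$ exactly when $(x,y)\in M_\sigma$. We conclude as for Proposition 6. ∎

**Proof of Proposition 12.** Let $A$ and $B$ have no parents and prefer 1. Let $Z$ have parents $A,B$ and prefer the value $A\wedge B$. Let $C$ and $D$ have parent $Z$ and prefer the value of $Z$. This net is a polytree.

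When $Z$ is eliminated, the best completion sets $Z=A\wedge B$. So in both optimistic projections, all else being equal, $C$ and $D$ each prefer the value $A\wedge B$. An acyclic CP-net for this relation is antisymmetric, so its tables must give these same preferred values. Then $A$ and $B$ are parents of both $C$ and $D$, and its graph is not a polytree. ∎

**Proof of Proposition 13.** For (1), take a branching root $Z$ with subtrees $\lambda^\rightarrow$ and $\lambda^\leftarrow$. The lower projection that eliminates $Z$ is their conjunction, so Proposition 10 applies.

For (2), start with a path of non-branching nodes $X_1,\dots,X_n$ that prefer 1. Below it, put a node $Z$ whose preferred value is the parity of $x$. This takes two rules of size $O(n^2)$. The node $Z$ branches to $\lambda^\rightarrow$ for $Z=1$ and to $\lambda^\leftarrow$ for $Z=0$.

The best completion of $(x,y)$ sets $Z$ to the parity of $x$. So both optimistic projections compare $(x,y)$ and $(x,y')$ by $\lambda^\rightarrow$ if $x$ has odd parity, and by $\lambda^\leftarrow$ otherwise.

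Take an LP-tree for this projection. Let $N_x$ be the first node on the branch of $(x,\mathbf 0)$ that contains some $Y_i$. It exists because $(x,e_1)$ and $(x,\mathbf 0)$ are comparable. If some $N_x$ contains all of $Y_1,\dots,Y_n$, its order lists at least $2^n-1$ pairs, and we are done.

Otherwise, each $N_x$ contains some $Y_i$ and omits some $Y_j$. It compares $(x,e_i)$ with $(x,e_j)$ as it does with $(x,\mathbf 0)$, so $(x,e_i)\succ(x,e_j)$. Hence $x$ has odd parity if $i<j$, and even parity if $i>j$. The node $N_x$ thus determines the parity of $x$.

Every $X_h$ must then belong to a branching ancestor of $N_x$, since otherwise flipping $X_h$ would change the parity and lead to the same node. So $x\mapsto N_x$ is injective, and the tree has at least $2^n$ nodes. ∎

For the last proof, let $|j|$ be the number of ones in the binary expansion of $j$.

**Lemma 4.** *If $r\ge1$ and $u_1<u_2<\dots<u_{2^r-1}<u_0$, then $\sum_{j=0}^{2^r-1}(-1)^{|j|}u_j>0$.*

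*Proof.* Group the terms $2j$ and $2j+1$, which have opposite signs. The sum is at least
$$(u_0-u_1)-\sum_{j=1}^{2^{r-1}-1}(u_{2j+1}-u_{2j})\ \ge\ (u_0-u_1)-(u_{2^r-1}-u_1)\ >\ 0.\qquad∎$$

**Proof of Proposition 14.** Let each $X_i$ have domain $\{0,\dots,d-1\}$. Put $\mathrm{val}(x)=\sum_ix_id^{n-i}$ and $\mathrm{sum}(x)=\sum_ix_i$. For an integer $0\le\tau\le n(d-1)$, define
$$g(x,0)=2\,\mathrm{val}(x),\qquad g(x,1)=2\,\mathrm{val}(x)+1+2d^n\bigl(2\tau-2\,\mathrm{sum}(x)+1\bigr).$$
Both expressions are affine in $x$, so $g$ is a sum of tables on the pairs $\{Z,X_i\}$, with entries of the stated size. The residue of $g$ modulo $2d^n$ determines $(x,z)$, so $g$ represents a linear order.

The optimistic projections are represented by $f(x)=\max_zg(x,z)$, which is injective. If $\mathrm{sum}(x)>\tau$, then $f(x)=2\,\mathrm{val}(x)<2d^n$. If $\mathrm{sum}(x)\le\tau$, then $f(x)>2d^n$.

Let $u$ be any GAI that represents the same order as $f$, with $s$ nonzero entries. Only the worst alternative can have utility $-\infty$, so we may replace infinite entries by very negative real numbers. Then $u$ is a linear combination of $s$ indicator functions of partial instantiations. Write each of them as a word in $\{*,0,\dots,d-1\}^n$, where $*$ marks an absent attribute.

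Let $P=(P_1,\dots,P_n)$, where each $P_i$ is a two-element subset of $\{*,0,\dots,d-1\}$. Define a linear functional $\Lambda_P$ by acting on the coordinates in turn.

- If $P_i=\{*,a_i\}$, evaluate at $x_i=a_i$.
- If $P_i=\{a_i,a'_i\}$ with $a_i<a'_i$, take the value at $x_i=a_i$ minus the value at $x_i=a'_i$. Call such a coordinate *active*.

In both cases, $\Lambda_P$ vanishes on an indicator whose $i$-th letter is not in $P_i$. So for uniformly random $P$,
$$\Pr[\Lambda_P(u)\ne0]\le s\left(\frac2{d+1}\right)^n. \tag{4}$$

Call $P$ *good* if it has $r\ge1$ active coordinates and $\sum_ia_i=\tau$. For a good $P$, number the $2^r$ alternatives involved in $\Lambda_P$ from 0, by increasing $\mathrm{val}$, and let $u_j$ be the utility of alternative $j$. Then $\Lambda_P(u)=\sum_j(-1)^{|j|}u_j$. Alternative 0 has sum $\tau$, and all the others have a larger sum. Hence $u_1<\dots<u_{2^r-1}<u_0$, and Lemma 4 gives $\Lambda_P(u)>0$.

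A random $P$ has an active coordinate with probability $1-(2/(d+1))^n\ge1/3$, and $\sum_ia_i$ takes at most $dn$ values. So we can fix $\tau$, independently of $u$, such that $P$ is good with probability at least $1/(3dn)$. Together with (4), this gives the bound on $s$.

For the last claim, take $\tau=0$ and $P_i=\{0,1\}$ for all $i$. This $P$ is good, so $\Lambda_P(u)>0$. But $\Lambda_P$ vanishes on every table with fewer than $n$ attributes. Hence $u\notin\mathrm{GAI}_{n-1}$. ∎
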